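# Learning Average-Reward Constrained MDPs without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in weakly communicating average-reward constrained Markov decision processes (CMDPs). Existing algorithms with $\tilde O(\sqrt T)$ regret and constraint violation over $T$ steps must be told the bias spans of an optimal policy. We determine what can be achieved without this information.

If some policy satisfies the constraint strictly, no prior knowledge is needed. We give a polynomial-time algorithm that is told neither the spans, nor the feasibility margin, nor $T$. Its regret is $\tilde O(\sqrt T)$, with a Pareto-optimal leading term. Its violation stays below a constant at all times and is eventually nonpositive.

Without strict feasibility, prior knowledge is necessary. We characterize, up to logarithmic factors, which collections of span-dependent guarantees one learner can meet. In particular, no learner ensures $\mathrm{poly}(\mathrm{span})\cdot\tilde O(\sqrt T)$ regret and violation, and with linear dependence on the span the optimal rate is $T^{2/3}$. This obstruction does not arise in unconstrained MDPs.

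## 1 Introduction

A transmitter that maximizes throughput under a power budget runs without resets, and both its objective and its constraint are long-run averages. Such problems are modeled by average-reward CMDPs (Altman, 1999). When the transitions are unknown, a learner is judged by its regret $R_T$ and its cumulative constraint violation $C_T$.

Chen, Jain and Luo (2022) proved three results for this setting. For ergodic CMDPs they obtained $\tilde O(\sqrt T)$ regret and constant violation, given the mixing time, the hitting time and the feasibility margin $\zeta$. For weakly communicating CMDPs they obtained $\tilde O(T^{2/3})$ bounds efficiently and $\tilde O(\sqrt T)$ bounds inefficiently. The last result needs the spans $H_r$ and $H_c$ of the reward and cost bias functions of an optimal policy. Yu, Bae and Lee (2026b) recently made the $\sqrt T$ rate efficient. With $S$ states and $A$ actions, their regret is $\tilde O((H_r+H_c^2/\zeta)S^2A\sqrt T)$ and their violation is also of order $\sqrt T$. Their algorithm is given $H_r$, $H_c$, $\zeta$ and $T$.

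These inputs describe the very policy that is to be learned, so they are rarely available. In unconstrained MDPs the need for a span bound was eventually removed (Boone and Zhang, 2024; Zamir et al., 2026). We show that for CMDPs the answer depends on strict feasibility.

- **Without strict feasibility (Section 3).** Consider any list of requirements of the form "regret at most $R$ and violation at most $C$ whenever the spans are at most $(H_r,H_c)$", with $R,C\le T/(4S)$ and spans at least logarithmic in $S$. Let $R_{\min}$ and $C_{\min}$ be the smallest bounds in the list. Up to logarithmic factors, one learner can meet the whole list if and only if every requirement satisfies
$$R\cdot R_{\min}\gtrsim H_rSAT\qquad\text{and}\qquad C_{\min}^2\gtrsim H_cSAT.$$
So the reward span can be adapted to at a price, while the cost span cannot be adapted to at all. As a consequence, bounds $\tilde O(H^pT^\beta)$ for all spans $H$ are possible exactly when $\beta\ge\frac{p+1}{2p+1}$.

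- **With strict feasibility (Section 4).** Suppose an unknown policy with cost span $H_0$ has an unknown margin $\zeta$. An algorithm whose only parameter is the confidence level ensures, for all $T$ simultaneously,
$$R_T=\tilde O\big((H_r+H_c/\zeta)\sqrt{SAT}\big)+\text{lower-order terms},\qquad C_T=\tilde O\big(H_0SA(S+1/\zeta)\big).$$
The violation bound does not depend on $T$, even logarithmically. The result covers every strictly feasible weakly communicating CMDP, including those with no optimal stationary policy. We prove lower bounds matching both leading regret terms and the term $H_0SA/\zeta$.

Both upper bounds come from one algorithm, which is optimistic about the model but *risk-averse* about transition noise. A policy with span $H$ fluctuates with variance $O(H)$ per step. A variance penalty therefore charges each policy for its own span, without being told a bound. The same penalty also pays for the estimation error.

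**Related Work.** Other work on average-reward CMDPs treats ergodic models (Singh et al., 2020), Bayesian regret (Provodin et al., 2024), and linear models with known spans (Ghosh et al., 2023; Yu et al., 2026a).

As in Chen et al. (2022), our spans are those of *some* optimal policy. Boone and Zhang (2024) and Zamir et al. (2026) adapt to the span of the optimal bias function, which can be much larger. Our lower bounds do not contradict their results, and do not rule out adapting to the diameter or the mixing time. Under our definition, unconstrained MDPs still admit $\tilde O(H_r\sqrt{SAT})$ regret without prior knowledge (Section 4.1). The separation from the constrained case therefore holds under a common definition. Zurek and Chen (2025) adapt to the span of an arbitrary comparator when a generative model is available.

Several of our tools are borrowed.

- Adding the cumulative cost to the state, and charging increments of a potential, is the approach of Yu et al. (2026b). Steering a cumulative vector toward a target goes back to Blackwell (1956).
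- Span penalties are due to Bartlett and Tewari (2009), and value truncation to Fruit et al. (2018).
- Splitting the estimation error around a fixed value function, and using monotone variance-dependent operators, follow Azar et al. (2017), Zhang et al. (2021) and Zamir et al. (2026).
- Bonuses of order $1/N$ appear in Kolter and Ng (2009). Recursive mean-variance objectives appear in risk-sensitive learning (Xu et al., 2023).
- Tightening the threshold to cancel violation is standard (Liu et al., 2021; Chen et al., 2022).
- Our hard instances adapt those of Jaksch et al. (2010). Product-form regret trade-offs are known for bandits (Lattimore, 2015; Zhu and Nowak, 2021; Hadiji and Stoltz, 2023).

## 2 Preliminaries

A CMDP consists of $S$ states, $A$ actions, reward and cost functions $r,c$ with values in $[0,1]$, a threshold $\tau\in[0,1]$, and transition distributions $P_{s,a}$. Only $P$ is unknown. At step $t$ the learner sees $s_t$, chooses $a_t$, and moves to $s_{t+1}\sim P_{s_t,a_t}$. The initial state is arbitrary. The CMDP is *weakly communicating* if all states can reach one another under some stationary policy, apart from states that are transient under every such policy.

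A distribution $\mu$ on state-action pairs is *invariant* if $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P_{s,a}(s')$ for all $s'$. We assume that the program
$$J^\star=\max\{\langle\mu,r\rangle:\ \mu\text{ invariant},\ \langle\mu,c\rangle\le\tau\}$$
is feasible. No feasible stationary policy earns more than $J^\star$. Regret and violation are
$$R_T=\sum_{t=1}^T\big(J^\star-r(s_t,a_t)\big),\qquad C_T=\sum_{t=1}^T\big(c(s_t,a_t)-\tau\big).$$

We work with the losses $\ell_r=1-r$ and $\ell_c=c$, indexed by $i\in\{r,c\}$. A *contract* is a pair $\kappa=(g,h)$ with $g\in\mathbb R^2$ and $h\in\{1,2,\dots\}^2$. It promises loss at most $g_it+h_i$ over $t$ steps. It is *valid* if $g\in[0,1]^2$ and there are a stationary policy $\pi$ and functions $v_i$ with values in $[0,h_i]$ such that
$$\sum_a\pi(a|s)\big(\ell_i(s,a)+P_{s,a}v_i\big)\le g_i+v_i(s)\qquad\text{for all }s,i.\tag{1}$$
By the Bellman equation, a policy whose average losses $g$ do not depend on the initial state gives a valid contract. Its $h_i$ are the bias spans rounded up to positive integers.

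A *benchmark* is a finitely supported distribution $\nu$ on valid contracts with $\mathbb E_\nu g_c\le\tau$. Its value is $J(\nu)=1-\mathbb E_\nu g_r$. It has *spans at most* $(H_r,H_c)$ if $h_i\le H_i$ on its support. A CMDP is *$(\zeta,H_0)$-strictly feasible* if $\zeta>0$ and the contract $\kappa^0$ with $g=(1,\tau-\zeta)$ and $h=(1,H_0)$ is valid.

**Lemma 1.** *Every benchmark has value at most $J^\star$. In a weakly communicating CMDP some benchmark has value $J^\star$. If in addition $\langle\mu,c\rangle\le\tau-\zeta$ for an invariant $\mu$ and some $\zeta>0$, the CMDP is $(\zeta,H_0)$-strictly feasible for some finite $H_0$.*

For positive integers $H_r,H_c$, let $\mathcal M(H_r,H_c)$ be the class of weakly communicating CMDPs with $S$ states and $A$ actions that have a benchmark of value $J^\star$ and spans at most $(H_r,H_c)$. Earlier work assumes an optimal stationary policy, which corresponds to a benchmark with a single contract.

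**Notations.** For a distribution $p$ and a function $\varphi$ on states, $p\varphi$ is the mean and $\mathbb V(p,\varphi)$ is the variance. The span of $\varphi$ is $\max\varphi-\min\varphi$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

## 3 Results for General CMDPs

### 3.1 Our Algorithm

The inputs are a horizon $T\ge2$, a confidence level $\delta\in(0,1)$, risk parameters $\theta_r,\theta_c\ge1/T$, and a working threshold $\tau'$. Set
$$G=\frac1{256S},\quad L=\ln\frac{10^4S^2AT^{12}}{\delta},\quad K=SA(2+\log_2T),\quad D=40LK,\quad n=\Big\lceil\frac1{\min_i\theta_i}\Big\rceil.$$
The algorithm repeatedly lists the contracts that it believes it can fulfill, and then alternates between two of them.

**Transition Estimates.** An *episode* ends when the visit count of some state-action pair reaches one of $1,2,4,\dots$. At the start of each episode, let $\bar P_{s,a}$ be the empirical transition distribution (uniform if the pair is unvisited). Let $\alpha(s,a)=L/\max\{1,\text{visits to }(s,a)\}$. Both stay fixed during the episode. There are at most $K$ episodes, and
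$$\sum_t\alpha(s_t,a_t)\le LK.\tag{2}$$
Indeed, the first visit to a pair contributes $L$. The visits made while its count lies in $[2^j,2^{j+1})$ contribute at most $L$ together.

**The Ledger.** Let $\bar\ell_i$ be $\ell_i$ rounded up to a multiple of $1/T$. Let $\mathcal K$ be the set of contracts with $g_i\in\{0,\frac1T,\dots,2\}$ and $\theta_ih_i\le G$ for both $i$. In particular $h_i\le T$.

A vector $x\in\mathbb R^2$, the *ledger*, records losses incurred minus losses promised. At step $t$ it lies in
$$\mathcal X_t=\{x\in(\mathbb Z/T)^2:\|x\|_\infty\le3Tt\}.$$
We measure it by the potential $\Phi$, and attach a cap $U$ to each contract:
$$\Phi(x)=\ln\big(e^{\theta_rx_r}+e^{\theta_cx_c}\big),\qquad U(x)=\Phi(x+h)-\Phi(x)\in[0,G].$$

**Risk-Averse Planning.** For each $\kappa=(g,h)\in\mathcal K$, put $f_{T+1}=0$. For $t=T,\dots,1$ and $x\in\mathcal X_t$, compute
$$\begin{aligned}
q_t(s,x,a)&=\Phi(x')-\Phi(x)+\bar P_{s,a}\varphi+\mathbb V(\bar P_{s,a},\varphi)-10\alpha(s,a),\\
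f_t(s,x)&=\min\big\{U(x),\max\{0,\min_aq_t(s,x,a)\}\big\},
\end{aligned}\tag{3}$$
where $x'=x+\bar\ell(s,a)-g$ and $\varphi=f_{t+1}(\cdot,x')$. Here the variance is a penalty, which is the opposite of its role in a Bernstein bonus. The contract is *offered* if $\min_aq_t(s,x,a)\le U(x)$ for all $t\le T$, $s$ and $x\in\mathcal X_t$.

**Choosing Contracts.** Contracts are executed in blocks of $n$ steps. The *net rate* of a contract is $\bar g=g+2h/n$, so $0\le\bar g_i\le g_i+2\theta_ih_i\le3$. In each episode we solve the following linear program over distributions $p$ on the offered contracts:
$$\min_p\ \mathbb E_p\bar g_r\quad\text{subject to}\quad\mathbb E_p\bar g_c\le\tau'.\tag{4}$$
A basic optimal solution puts weights $\omega$ and $1-\omega$ on two contracts $\kappa^1,\kappa^2$, possibly equal. Let $i^*$ maximize $\theta_i$, and order the two contracts so that $\bar g_{i^*}(\kappa^1)\le\bar g_{i^*}(\kappa^2)$.

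> **Algorithm 1: Risk-Averse Optimistic Planning**
>
> Set $x=0$. In each episode, until $T$ steps have been played:
>
> 1. Compute (3) for all $\kappa\in\mathcal K$ and solve (4). If (4) is infeasible, **halt**.
> 2. For blocks $j=1,2,\dots$, until the episode ends:
>    - Use $(g,h)=\kappa^1$ if $\lceil j\omega\rceil>\lceil(j-1)\omega\rceil$, and $\kappa^2$ otherwise. Set $x\leftarrow x-h$.
>    - For $n$ steps, or until the episode ends, play $a_t\in\arg\min_aq_t(s_t,x,a)$ and set $x\leftarrow x+\bar\ell(s_t,a_t)-g$.
>    - Set $x\leftarrow x-h$.

Since $|\mathcal K|\le9T^4$ and $|\mathcal X_t|\le49T^6$ for $t\le T$, the algorithm uses $\mathrm{poly}(S,A,T)$ arithmetic operations and evaluations of $\exp$ and $\ln$. The degree is large, and we have not tried to reduce it.

### 3.2 Guarantees and Analysis

The following guarantee holds in every finite MDP.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies both statements below.*

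*(a) After every step $t$ that it plays, $C_t\le t(\tau'-\tau)+D/\theta_c$.*

*(b) Let $\nu$ be any finitely supported distribution on valid contracts with $\theta_ih_i\le G$ on its support and $\mathbb E_\nu[g_c+22\theta_ch_c]\le\tau'$. Then the algorithm does not halt, and for all $t\le T$,*
$$\sum_{u\le t}\ell_r(s_u,a_u)\le t\,\mathbb E_\nu[g_r+22\theta_rh_r]+D/\theta_r.$$

The proof rests on two lemmas, proved in Appendix B. Both hold on one event $\mathcal E$ of probability at least $1-\delta$. The first says that every valid contract is offered, at a premium proportional to its own spans.

**Lemma 2.** *On $\mathcal E$, for every valid contract $(g^\circ,h)$ with $\theta_ih_i\le G$, every episode offers a contract $(g,h)$ with $g_i\le g_i^\circ+20\theta_ih_i$ for both $i$.*

The second says that the chosen contracts are fulfilled, *whether or not they are valid*, up to an error that involves no span.

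**Lemma 3.** *Let $g_u$ be the rate of the contract used at step $u$. On $\mathcal E$, for every step $t$ played and both $i$,*
$$\sum_{u\le t}\ell_i(s_u,a_u)\le\sum_{u\le t}g_{u,i}+2\sum_{\text{blocks begun by step }t}h_i+\frac{31LK}{\theta_i}.$$

*Proof of Theorem 1.* A complete block contributes exactly $n\bar g_i$ to the two sums on the right of Lemma 3. An incomplete block of $u$ steps contributes at most $u\bar g_i+2h_i\le u\bar g_i+1/\theta_i$. Each episode has at most one incomplete block.

Among the first $u$ steps of an episode, let $\omega u+d(u)$ be the number that use $\kappa^1$. After $j$ complete blocks, $d=n(\lceil j\omega\rceil-j\omega)\in[0,n]$. Since $d$ is linear within blocks, $d(u)\in[0,n]$ for all $u$. The net rates of these $u$ steps sum to
$$u\,\mathbb E_p\bar g_i+d(u)\big(\bar g_i(\kappa^1)-\bar g_i(\kappa^2)\big).$$
The last term is nonpositive for $i=i^*$. For the other index it is at most $3n\le6/\theta_i$. Writing $p_u$ for the solution of (4) in force at step $u$, we get
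$$\sum_{u\le t}\ell_i(s_u,a_u)\le\sum_{u\le t}\mathbb E_{p_u}\bar g_i+\frac{31LK+7K}{\theta_i}\le\sum_{u\le t}\mathbb E_{p_u}\bar g_i+\frac D{\theta_i}.$$

Part (a) follows from the constraint in (4). For (b), replace each contract in the support of $\nu$ by the offered contract of Lemma 2. The result is feasible for (4) in every episode, and its objective is at most $\mathbb E_\nu[g_r+22\theta_rh_r]$. ∎

### 3.3 Which Guarantees Are Achievable

In Theorem 1, a large reward span only increases the regret. A large cost span voids the regret guarantee altogether. The next theorem shows that this asymmetry is unavoidable. Write $H_\flat=\lceil2\log_2S\rceil$.

**Theorem 2.** *Let $S\ge16$ be even, $A\ge6$, and $H\ge4\log_2S$ an integer. The following hold for every learner, even one that knows $T$ and $H$.*

*(a) Suppose $\mathbb EC_T\le C$ on $\mathcal M(1,1)$, where $0<C\le T/32$ and $C^2\le2^{-15}HSAT$. Then $\mathbb ER_T\ge T/2$ on some CMDP in $\mathcal M(H_\flat,H)$.*

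*(b) Suppose $\mathbb ER_T\le R$ on $\mathcal M(1,1)$, where $R>0$. Then $\mathbb ER_T\ge\min\{T/18,\,2^{-15}HSAT/R\}$ on some CMDP in $\mathcal M(H,1)$.*

The proof is in Appendix B. Its instances are communicating and have stationary optimal policies with the stated spans.

The idea of (a) is as follows. The learner can idle, earning nothing at cost exactly $\tau$. It can also work, earning reward $1$ at a cost that fluctuates on time scale $H$. If every way of working is slightly infeasible, idling is optimal and has span zero. If one way is slightly feasible, the learner must work almost all the time. Telling these cases apart uses up more violation than the first case allows.

A *requirement* is a tuple $(H_r,H_c,R,C)$ with $0<R,C\le T/(4S)$. A learner *meets* it if $\mathbb ER_T\le R$ and $\mathbb EC_T\le C$ on all of $\mathcal M(H_r,H_c)$.

**Theorem 3.** *Fix a finite list of requirements. Let $R_{\min}$ and $C_{\min}$ be the smallest values of $R$ and $C$ in it. Consider the conditions*
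$$R\cdot R_{\min}\ge\gamma H_rT,\qquad C_{\min}^2\ge\gamma H_cT.\tag{5}$$

*(a) Take $\delta=1/T$. If every requirement satisfies (5) with $\gamma=200D=\tilde O(SA)$, then a single tuning of Algorithm 1 meets all of them.*

*(b) Let $S\ge16$ be even and $A\ge6$. If some learner meets all of them, then every requirement with $H_r,H_c\ge4\log_2S$ satisfies (5) with $\gamma=2^{-15}SA$.*

*Proof.* (a) Take $\theta_r=3D/R_{\min}$, $\theta_c=3D/C_{\min}$ and $\tau'=\tau+C_{\min}/(3T)$. If the algorithm halts, play arbitrarily. For each requirement, (5) gives
$$\theta_rH_r\le\frac{3R}{200T}\le G,\qquad\theta_cH_c\le\frac{3C_{\min}}{200T}\le G.$$
In particular $22\theta_cH_c\le\tau'-\tau$, so Theorem 1(b) applies to an optimal benchmark. With probability at least $1-1/T$,
$$R_T\le22\theta_rH_rT+R_{\min}/3\le2R/3,\qquad C_T\le2C_{\min}/3.$$
The failure event adds at most $1$ to each expectation, and (5) implies $R,C_{\min}\ge3$.

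(b) Every class contains $\mathcal M(1,1)$, so there the learner has $\mathbb ER_T\le R_{\min}$ and $\mathbb EC_T\le C_{\min}$. Apply Theorem 2(a) with $H=H_c$ and Theorem 2(b) with $H=H_r$, noting that $R,C_{\min}\le T/64$. ∎

**Corollary 1.** *Fix an even $S\ge16$, $A\ge6$, $p>0$ and $\beta<1$. A learner that knows $T$ can ensure $\mathbb ER_T,\mathbb EC_T\le\tilde O(H^pT^\beta)$ on $\mathcal M(H,H)$ for all $H$ simultaneously if and only if $\beta\ge\frac{p+1}{2p+1}$.*

*Proof.* Such a learner has violation $\tilde O(T^\beta)$ on $\mathcal M(1,1)$. By Theorem 2(a), for large $T$ its regret is at least $T/2$ on a CMDP in $\mathcal M(H,H)$ with $H=\tilde O(1+T^{2\beta-1})$. Hence $p\max\{0,2\beta-1\}+\beta\ge1$, which is the stated condition.

Conversely, let $\bar H=\lceil T^{2\beta-1}\rceil$. For large $T$, apply Theorem 3(a) to the single requirement with spans $(\bar H,\bar H)$ and $R=C=\sqrt{200D\bar HT}=\tilde O(T^\beta)$. This covers $H\le\bar H$. For $H>\bar H$ we have $H^pT^\beta\ge T$, and the claim is trivial. ∎

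For $p=1$ the threshold is $2/3$, the exponent of the efficient algorithm of Chen et al. (2022). No finite $p$ allows $\beta=1/2$. The $\sqrt T$ guarantee of their inefficient algorithm therefore cannot be obtained without information about the spans.

## 4 Results for Strictly Feasible CMDPs

The obstruction in Theorem 2(a) is that violation, once incurred, cannot be repaid. A strictly feasible policy removes it. The premium $\theta_cH_c$ can then be offset by spending a fraction $O(\theta_cH_c/\zeta)$ of the time on that policy. Program (4) finds this mixture by itself, so $\zeta$ is never estimated.

### 4.1 A Parameter-Free Algorithm

> **Algorithm 2: Parameter-Free Learning** (input: $\delta$)
>
> For phases $j=1,2,\dots$:
>
> 1. Let $T_j=2^j$ and $\delta_j=\delta/2^j$. Let $D_j$ be the corresponding value of $D$, and $\theta_j=\sqrt{D_j/T_j}$.
> 2. Run Algorithm 1 afresh with $T_j$, $\delta_j$, $\theta_r=\theta_c=\theta_j$ and $\tau'=\tau-3\theta_j$.
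> 3. If it halts, play $\lfloor\sqrt{T_j}\rfloor$ arbitrary steps.

Step 3 ensures that phases begun by time $T$ have $T_j=O(T^2)$. The running time is therefore $\mathrm{poly}(S,A,T)$.

**Theorem 4.** *Let the CMDP be $(\zeta,H_0)$-strictly feasible, and put $\iota=\ln\frac{2SAH_0}{\zeta\delta}$. There is a time $T_0=O\big(H_0^2SA(S+1/\zeta)^2\iota^2\big)$ such that, with probability at least $1-\delta$, Algorithm 2 satisfies the following for all $T\ge1$.*

*(a) $C_T\le O\big(H_0SA(S+1/\zeta)\iota^2\big)$, and $C_T\le0$ if $T\ge T_0$.*

*(b) For every benchmark $\nu$ and every bound $(H_r,H_c)$ on its spans,*
$$\sum_{t\le T}\big(J(\nu)-r(s_t,a_t)\big)\le\tilde O\Big(\big(H_r+H_c/\zeta\big)\sqrt{SAT}+(H_r+H_c)^2S^3A\Big)+T_0.$$
*In particular, this bounds $R_T$ if the CMDP belongs to $\mathcal M(H_r,H_c)$.*

By Lemma 1, the theorem applies to every weakly communicating CMDP that satisfies Slater's condition. We note two special cases.

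**Ergodic CMDPs.** All bias spans are at most $10t_{\rm mix}$ (Wei et al., 2020, Lemma 14). Using also $R_T\le T$ to absorb part of $T_0$, we get
$$R_T=\tilde O\big(t_{\rm mix}\sqrt{SAT}/\zeta+t_{\rm mix}^2S^3A\big),\qquad C_T=\tilde O\big(t_{\rm mix}SA(S+1/\zeta)\big).$$
The bounds of Chen et al. (2022) contain the terms $t_{\rm mix}^2t_{\rm hit}\sqrt{S^3AT}/\zeta$ and $t_{\rm mix}^4t_{\rm hit}^2S^3A/\zeta^2$, where the hitting time $t_{\rm hit}$ is at least $S$.

**Unconstrained MDPs.** Take $c=0$ and $\tau=\zeta=1$. In any finite MDP, Algorithm 2 then competes with every policy of state-independent gain. The regret is $\tilde O(H_r\sqrt{SAT}+H_r^2S^3A)$, where $H_r$ bounds that policy's own span.

**Analysis.** We apply Theorem 1 in every phase, which fails with probability at most $\sum_j\delta_j=\delta$.

*Proof of Theorem 4.* From one phase to the next, $L$ grows by a factor of at most $3/2$ and $K$ by a factor of at most $4/3$. Thus $D_j\le D_{j+1}\le2D_j$. With $b_j=D_j/\theta_j=\theta_jT_j$, this gives
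$$\theta_j/\sqrt2\le\theta_{j+1}\le\theta_j,\qquad\sqrt2\,b_j\le b_{j+1}\le2b_j.$$

Let $\Gamma=H_0\max\{256S,50/\zeta\}$, and let $j_0$ be the first phase with $\theta_j\le1/\Gamma$. Since $\theta_1>1$, we have $j_0>1$ and $\theta_{j_0}\ge1/(\sqrt2\Gamma)$. Hence $T_{j_0}\le2\Gamma^2D_{j_0}$ and $b_{j_0}\le\sqrt2\Gamma D_{j_0}$. As $D_j=O(SA(j+\iota)^2)$, it follows that $j_0=O(\iota)$ and $D_{j_0}=O(SA\iota^2)$. Put $T_0=16T_{j_0}$. Phase $j$ lasts at most $2T_j$ steps, so phases $1,\dots,j_0+2$ end before step $T_0$.

For $j\ge j_0$, the contract $\kappa^0$ satisfies $\theta_jH_0\le G$ and
$$\tau-\zeta+22\theta_jH_0\le\tau-\zeta/2-3\theta_j.\tag{6}$$
By Theorem 1(b), these phases do not halt.

*Constraint violation.* By Theorem 1(a), the first $u$ steps of Algorithm 1 in phase $j$ contribute at most $b_j-3\theta_ju$. So any prefix of any phase contributes at most $2b_j$, including step 3. A complete phase $j\ge j_0$ contributes at most $-2b_j$.

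A prefix of a phase $j>j_0$ contributes at most $b_j\le2b_{j-1}$, which phase $j-1$ cancels. Therefore, at all times,
$$C_T\le2\sum_{j\le j_0}b_j\le7b_{j_0}.$$
From phase $j_0+3$ onward, the same cancellation gives
$$C_T\le2\sum_{j<j_0}b_j-2b_{j_0}-2b_{j_0+1}\le0,$$
because $\sum_{j<j_0}b_j\le(1+\sqrt2)b_{j_0}\le b_{j_0}+b_{j_0+1}$.

*Regret.* Phases up to $j_0$ contribute at most $T_0$. A later phase begun by time $T$ has $T_j\le2T$, since the phase before it was completed.

If $\theta_j\max\{H_r,H_c\}>G$, then $T_j\le D_j(256S)^2(H_r+H_c)^2$. Such phases contribute $\tilde O((H_r+H_c)^2S^3A)$ in total.

In any other phase, let $\lambda=50\theta_jH_c/\zeta$. If $\lambda\le1$, mix $\nu$ and $\kappa^0$ with weights $1-\lambda$ and $\lambda$. By (6), the mixture has
$$\mathbb E[g_c+22\theta_jh_c]\le\tau+22\theta_jH_c-\lambda\zeta/2\le\tau-3\theta_j.$$
It also has $\mathbb E[g_r+22\theta_jh_r]\le1-J(\nu)+\lambda+22\theta_jH_r$. By Theorem 1(b), any prefix of the phase has regret at most
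$$T_j(\lambda+22\theta_jH_r)+b_j=b_j\big(1+22H_r+50H_c/\zeta\big).$$
If $\lambda>1$, this bound exceeds $T_j$ and holds trivially. Finally, the $b_j$ of phases with $T_j\le2T$ sum to $\tilde O(\sqrt{SAT})$. ∎

### 4.2 Matching Lower Bounds

Let $\mathcal M_\zeta(H_r,H_c,H_0)$ consist of the $(\zeta,H_0)$-strictly feasible members of $\mathcal M(H_r,H_c)$.

**Theorem 5.** *Let $S,A,H$ be as in Theorem 2, $\zeta\in(0,1/10]$ and $R>0$. The following hold for every learner.*

*(a) On some CMDP in $\mathcal M_\zeta(1,H,H)$, there is a time $t$ with $\mathbb EC_t=\Omega(HSA/\zeta)$.*

*(b) If $\mathbb ER_T\le R$ on $\mathcal M_\zeta(1,1,1)$, then $\mathbb ER_T=\Omega(\min\{T,HSAT/R\})$ on some CMDP in $\mathcal M_\zeta(H,1,1)$.*

*(c) If $\mathbb E[R_T+C_T/(2\zeta)]\le R$ on $\mathcal M_\zeta(1,1,1)$, then this expectation is $\Omega(\min\{T,HSAT/(\zeta^2R)\})$ on some CMDP in $\mathcal M_\zeta(H_\flat,H,1)$.*

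The proof is in Appendix C. Part (a) matches Theorem 4(a) up to logarithms when $\zeta\le1/S$.

For the regret, consider a learner with bounded violation that does as well as Algorithm 2 on instances with unit spans. For large $T$, part (c) forces regret $\tilde\Omega(H_c\sqrt{SAT}/\zeta)$. Part (b) with constant $\zeta$ forces regret $\tilde\Omega(H_r\sqrt{SAT})$. So neither linear dependence on the span can be reduced without worsening the bound on the easiest instances.

It remains open whether the lower-order terms need their extra powers of $S$, and whether the same guarantees can be obtained with per-step computation independent of $T$.

## A Preliminaries for the Appendix

**Facts about the potential.** Let $w_i(x)=e^{\theta_ix_i-\Phi(x)}$. These weights sum to one, and
$$e^{\Phi(x+y)-\Phi(x)}=\sum_iw_i(x)e^{\theta_iy_i}.\tag{7}$$
Thus $\Phi$ is increasing and $|\Phi(x+y)-\Phi(x)|\le\max_i\theta_i|y_i|$.

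For a contract in $\mathcal K$ we have $w_i(y-h)\ge e^{-G}w_i(y)$ for all $y$. Since $U(x)=\int_0^1\sum_i\theta_ih_i\,w_i(x+\lambda h)\,d\lambda$, it follows that
$$\Phi(x)-\Phi(x-h)=U(x-h)\ge U(x)/2.\tag{8}$$

**Monotonicity.** For a distribution $p$ and $\gamma\in\{1,2\}$, the map $\varphi\mapsto p\varphi+\gamma\mathbb V(p,\varphi)$ is nondecreasing on $[0,G]^S$. Indeed, its partial derivatives are $p(s)\big(1+2\gamma(\varphi(s)-p\varphi)\big)\ge0$.

**Proof of Lemma 1.** Averaging (1) over a stationary distribution of $\pi$ gives an invariant $\mu$ with $\langle\mu,\ell_i\rangle\le g_i$. Mixtures of invariant distributions are invariant, so $J(\nu)\le J^\star$.

Conversely, an invariant $\mu$ is stationary for a policy with $\pi(a|s)\propto\mu(s,a)$. It is therefore a mixture of the stationary distributions of that policy's recurrent classes. Fix one class. Follow $\pi$ on it and choose uniformly random actions elsewhere. By weak communication, the class is reached with probability one from every state. The resulting policy has state-independent average losses, equal to those of the class, and so gives a valid contract.

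Mixing these contracts for an optimal $\mu$ gives a benchmark of value $J^\star$. If $\langle\mu,c\rangle\le\tau-\zeta$, one of the classes has average cost at most $\tau-\zeta$. Its policy, with $v_r=0$, makes $\kappa^0$ valid. ∎

## B Omitted Details for Section 3

### B.1 Transition Estimation and Optimism

For each $\kappa\in\mathcal K$, define reference functions $f_t^\star$ and $q_t^\star$ by recursion (3), with its first line replaced by
$$q_t^\star(s,x,a)=\Phi(x')-\Phi(x)+P_{s,a}\varphi^\star+2\mathbb V(P_{s,a},\varphi^\star),\qquad\varphi^\star=f_{t+1}^\star(\cdot,x').$$
These functions do not depend on the data. Let $\mathcal F$ consist of all functions $f_t^\star(\cdot,x)$, over all contracts, together with the indicators of the $S$ states. It has at most $441T^{11}+S$ nonzero members.

Call an episode *good* if for all $(s,a)$ and $\varphi\in\mathcal F$,
$$|(\bar P-P)\varphi|\le\sqrt{2\alpha\mathbb V(P,\varphi)}+\alpha.\tag{9}$$
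Here and below, $P$, $\bar P$ and $\alpha$ are evaluated at $(s,a)$.

**Lemma 4.** *With probability at least $1-\delta/2$, all episodes are good. In a good episode, for all $(s,a)$, all $\varphi^\star\in\mathcal F$ and all $\varphi\in[0,G]^S$,*
$$|(\bar P-P)\varphi^\star|\le\tfrac1{16}\mathbb V(P,\varphi^\star)+9\alpha,\tag{10}$$
$$|(\bar P-P)\varphi|\le S\,\mathbb V(P,\varphi)+\alpha,\tag{11}$$
$$\tfrac12\mathbb V(P,\varphi)-\alpha\le\mathbb V(\bar P,\varphi)\le\tfrac32\mathbb V(P,\varphi)+\alpha.\tag{12}$$

*Proof.* For an unvisited pair, (9) holds because $\alpha\ge1$. Otherwise, regard the successors of each pair as an i.i.d. sequence drawn in advance. Apply Lemma 7 for every pair, every sample size up to $T$, and every $\varphi\in\mathcal F$. The total failure probability is at most $2SAT(441T^{11}+S)e^{-L}\le\delta/2$.

Inequality (10) follows from (9) by AM-GM. For indicators, (9) gives
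$$|\bar P(s')-P(s')|\le\sqrt{2\alpha P(s')}+\alpha\le P(s')/2+2\alpha.$$
Center $\varphi$ at $P\varphi$ and use the first bound with Cauchy-Schwarz. This gives $|(\bar P-P)\varphi|\le\sqrt{2\alpha S\mathbb V(P,\varphi)}+SG\alpha$, which implies (11).

The second bound gives
$$\mathbb V(\bar P,\varphi)\le\bar P(\varphi-P\varphi)^2\le\tfrac32\mathbb V(P,\varphi)+2SG^2\alpha,$$
$$\mathbb V(\bar P,\varphi)=\bar P(\varphi-\bar P\varphi)^2\ge\tfrac12P(\varphi-\bar P\varphi)^2-2SG^2\alpha\ge\tfrac12\mathbb V(P,\varphi)-2SG^2\alpha.$$
Since $2SG^2\le1$, this proves (12). ∎

**Lemma 5.** *In a good episode, $q_t\le q_t^\star$ and $f_t\le f_t^\star$ for every contract in $\mathcal K$ and every $t$.*

*Proof.* Use backward induction on $t$. If $f_{t+1}\le f_{t+1}^\star$, then monotonicity, (10) and (12) give
$$\bar P\varphi+\mathbb V(\bar P,\varphi)-10\alpha\le\bar P\varphi^\star+\mathbb V(\bar P,\varphi^\star)-10\alpha\le P\varphi^\star+2\mathbb V(P,\varphi^\star).$$
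Hence $q_t\le q_t^\star$. Minimizing over actions and truncating preserve the order. ∎

### B.2 Proof of Lemma 2

We show that the claim holds in every good episode. Let $\pi$ and $v_i$ satisfy (1) for $(g^\circ,h)$. Let $g_i$ be $g_i^\circ+18\theta_ih_i+1/T$ rounded up to a multiple of $1/T$. Since $1/T\le\theta_ih_i\le G$, we have $g_i\le g_i^\circ+20\theta_ih_i\le2$. Thus $(g,h)\in\mathcal K$.

Put $\eta_i=6\theta_i\le1$ and $u_i=\eta_i^{-1}\ln(1+\eta_iv_i)$, which takes values in $[0,h_i]$. Fix $s$, draw $a\sim\pi(\cdot|s)$ and $s'\sim P_{s,a}$, and let
$$\xi_i=\bar\ell_i(s,a)-g_i+u_i(s')-u_i(s).$$

We first show $\mathbb Ee^{\eta_i\xi_i}\le1$. Drop the index $i$ and let $d=\ell(s,a)-g^\circ\in[-1,1]$. Then
$$e^{\eta(d+u(s'))}\le(1+\eta d+\eta^2)(1+\eta v(s'))\le1+\eta(d+v(s'))+3\eta^2h.$$
By (1), the expectation is at most $1+\eta v(s)+3\eta^2h\le e^{\eta u(s)+3\eta^2h}$. Since $\bar\ell-g\le d-3\eta h$, the claim follows.

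Now let $F(s,x)=\Phi(x+u(s))-\Phi(x)$, which lies in $[0,U(x)]$. Define
$$Y=\Phi(x+u(s)+\xi)-\Phi(x+u(s))=\Phi(x')-\Phi(x)+F(s',x')-F(s,x).$$
By (7) and Jensen's inequality, $e^{6Y}\le\sum_iw_i(x+u(s))e^{\eta_i\xi_i}$. Hence $\mathbb Ee^{6Y}\le1$.

We have $|\xi_i|\le3h_i$, so $|6Y|\le18G\le1$. The inequality $e^y\ge1+y+y^2/3$, valid for $y\ge-1$, then gives $\mathbb E[Y+2Y^2]\le0$. Also $\mathbb V(P_{s,a},F(\cdot,x'))\le\mathbb E[Y^2\mid a]$. Therefore
$$\sum_a\pi(a|s)\Big(\Phi(x')-\Phi(x)+P_{s,a}F(\cdot,x')+2\mathbb V\big(P_{s,a},F(\cdot,x')\big)\Big)\le F(s,x).$$

Start from $f_{T+1}^\star=0\le F$. Backward induction and monotonicity give $\min_aq_t^\star\le F$ and $f_t^\star\le F$ for all $t$. By Lemma 5, $\min_aq_t\le F\le U$, so the contract is offered. ∎

### B.3 Proof of Lemma 3

Let $x_t$ be the ledger when $a_t$ is chosen, and $x_t'=x_t+\bar\ell(s_t,a_t)-g_t$. Using the contract and the episode of step $t$ throughout, write $\Delta_u=f_u^\star-f_u$ and define
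$$\begin{aligned}
\Lambda_t&=\Phi(x_t)+f_t(s_t,x_t)-4S\,\Delta_t(s_t,x_t)^2,\\
\Lambda_t^+&=\Phi(x_t')+f_{t+1}(s_{t+1},x_t')-4S\,\Delta_{t+1}(s_{t+1},x_t')^2.
\end{aligned}$$

**One step.** Condition on the history up to the choice of $a_t$, and assume that the episode is good. Abbreviate
$$\psi=\Phi(x_t')-\Phi(x_t),\qquad f=f_t(s_t,x_t),\qquad f^\star=f_t^\star(s_t,x_t),\qquad\Delta=f^\star-f,$$
$$\varphi=f_{t+1}(\cdot,x_t'),\qquad\varphi^\star=f_{t+1}^\star(\cdot,x_t'),\qquad\Delta'=\varphi^\star-\varphi.$$
By Lemma 5, $\Delta$ and $\Delta'$ take values in $[0,G]$. Let $V=\mathbb V(P,\varphi)$ and $W=\mathbb V(P,\Delta')$, so that $\mathbb V(P,\varphi^\star)\le2V+2W$.

Applying (10) to $\varphi^\star$ and (11) to $\Delta'$ gives
$$(P-\bar P)\varphi\le V/8+2SW+10\alpha.$$
The contract is offered and $a_t$ minimizes $q_t$, so $f\ge q_t(s_t,x_t,a_t)$. Together with (12), this yields
$$f\ge\psi+P\varphi+\tfrac38V-2SW-21\alpha.\tag{13}$$

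If $f^\star>0$, then $f^\star\le q_t^\star(s_t,x_t,a_t)\le\psi+P\varphi^\star+4V+4W$. Subtracting (13) gives
$$\Delta-P\Delta'\le4V+6SW+21\alpha.$$
This also holds if $f^\star=0$, since then $\Delta=0$. Multiply by $4S(\Delta+P\Delta')$, which lies in $[0,8SG]=[0,1/32]$:
$$4S\big(\Delta^2-(P\Delta')^2\big)\le\tfrac18V+\tfrac3{16}SW+\alpha.\tag{14}$$
By (13) and (14),
$$\mathbb E[\Lambda_t^+-\Lambda_t]=\psi+P\varphi-f-4SW+4S\big(\Delta^2-(P\Delta')^2\big)\le-\tfrac14V-W+22\alpha.$$

The map $y\mapsto4Sy^2$ is $\frac1{32}$-Lipschitz on $[0,G]$. Hence $\mathrm{Var}(\Lambda_t^+)\le2V+W$, and $|\Lambda_t^+-\mathbb E\Lambda_t^+|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we conclude that
$$\mathbb E\exp\Big(\frac{\Lambda_t^+-\Lambda_t-22\alpha}8\Big)\le\exp\Big(-\frac V{32}-\frac W8+\frac{2V+W}{64}\Big)\le1.\tag{15}$$

**Changing contracts.** Let $h$ and $U$ belong to the contract of step $t$. We have $f_{t+1}\ge0$ and $4S\Delta_{t+1}(\cdot,x_t')^2\le4SG\,U(x_t')\le U(x_t')/2$. So (8) gives
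$$\Lambda_t^+\ge\Phi(x_t'-h).\tag{16}$$
Within a block, $\Lambda_{t+1}=\Lambda_t^+$. If step $t+1$ starts a new block, with parameters $\tilde h$ and $\tilde U$, then $x_{t+1}=x_t'-h-\tilde h$. In that case
$$\Lambda_{t+1}\le\Phi(x_{t+1})+\tilde U(x_{t+1})=\Phi(x_t'-h)\le\Lambda_t^+.$$
This covers changes of episode too. In the same way, $\Lambda_1\le\Phi(0)=\ln2$.

**Summing.** Whether an episode is good is determined at its start. Stop the process at the first episode that is not good, or when the algorithm halts. By (15),
$$\exp\Big(\tfrac18\sum_{u\le t}\big(\Lambda_u^+-\Lambda_u-22\alpha(s_u,a_u)\big)\Big)$$
is then a supermartingale. Let $\mathcal E$ be the event that all episodes are good and this process never exceeds $2/\delta$. By Lemmas 4 and 8, $\Pr(\mathcal E)\ge1-\delta$.

On $\mathcal E$, combining (2), (16) and $\Lambda_{u+1}\le\Lambda_u^+$ gives
$$\theta_i(x_t'-h)_i\le\Phi(x_t'-h)\le\Lambda_t^+\le\ln2+22LK+8\ln(2/\delta)\le31LK.$$
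Finally, $x_t'-h$ equals $\sum_{u\le t}(\bar\ell(s_u,a_u)-g_u)$ minus twice the sum of $h$ over the blocks begun so far. Since $\ell\le\bar\ell$, the lemma follows. ∎

### B.4 The Hard Instances

Fix $\varepsilon\in(0,1/2]$. A state is a pair $(j,\sigma)$, with a site $j\in\mathbb Z_{S/2}$ and a level $\sigma\in\{\text{low},\text{high}\}$. The initial state is low.

- Two *idle* actions $a\in\{0,1\}$ move $(j,\sigma)$ to $(2j+a,\sigma)$. Any site can be reached from any other in at most $\log_2S$ idle steps.
- The other $A-2$ actions are *active* and leave the site unchanged. At a high state, they lead to the low state with probability $1/H$.
- An *arm* is a low state paired with an active action. There are $m=S(A-2)/2\ge\max\{32,SA/3\}$ arms.

In $M_0$, every arm leads to the high state with probability $(1-\varepsilon)/H$. The MDP $M_k$ is identical, except that arm $k$ has probability $(1+\varepsilon)/H$. All these MDPs are communicating.

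Let $z$ equal $0$ for idle actions, $+1$ for active actions at high states, and $-1$ for arms. Put $\rho=\varepsilon/(2+\varepsilon)\in[2\varepsilon/5,\varepsilon/2]$. Let $\pi_k$ be the policy that idles along a shortest path to the site of arm $k$ and then always plays that arm's action.

Over the first $t$ steps, let $Z$ be the sum of $z$, let $N_k$ count the plays of arm $k$, and let $N=\sum_kN_k$. The number of active steps is $Z+2N$. We write $\mathbb E_k$ for expectation in $M_k$.

**Lemma 6.** *The following hold for every learner and every $t$.*

1. *$\mathbb E_0Z\le-\varepsilon\mathbb E_0N$, and $\mathbb E_kZ\le\varepsilon\mathbb E_k[2N_k-N]\le\varepsilon\mathbb E_kN_k$.*
2. *Let $\mu$ be invariant, with mass $y$ on active actions. Then $\langle\mu,z\rangle=-\varepsilon y/(2-\varepsilon)$ in $M_0$, and $\langle\mu,z\rangle\le\rho y$ in $M_k$.*
3. *In $M_k$, the average of $z$ under $\pi_k$ is $\rho$. The bias span of $\pi_k$ is at most $H$ for any payoff in $[0,1]$. It is at most $2\log_2S$ if the payoff is constant on active actions.*
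4. *Suppose $256\varepsilon^2\mathbb E_0N\le Hm$. Then for some $k$, the laws of the first $t$ steps in $M_0$ and $M_k$ are within total variation distance $1/8$, and $\mathbb E_kN_k\le5t/32$.*

*Proof.* Let $\chi$ equal $H$ at high states and $0$ at low states. The quantity $z(s,a)+P_{s,a}\chi-\chi(s)$ vanishes off the arms. It equals $+\varepsilon$ on arm $k$ in $M_k$, and $-\varepsilon$ on every other arm.

Summing along the trajectory gives part 1, because $\chi(s_1)=0\le\chi(s_{t+1})$. Averaging over $\mu$ gives part 2, because $y=\langle\mu,z\rangle+2\mu(\text{arms})$.

For part 3, the recurrent class of $\pi_k$ has two states, with switching probabilities $1/H$ and $(1+\varepsilon)/H$. This gives the average $\rho$. The two biases differ by the difference of the payoffs times $H/(2+\varepsilon)$. The bias of every other state is within $\log_2S$ of one of these two. Finally, $H/2+2\log_2S\le H$.

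For part 4, choose $k$ with $\mathbb E_0N_k\le\mathbb E_0N/m\le t/32$. The two laws differ only at arm $k$. The Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ shows that each play of it contributes divergence at most $8\varepsilon^2/H$. By the chain rule and Pinsker's inequality, the total variation distance is at most $2\varepsilon\sqrt{\mathbb E_0N/(Hm)}\le1/8$. Hence $\mathbb E_kN_k\le t/32+t/8$. ∎

In each application below, $\tau=1/2$, and $M_0$ and all $M_k$ share the same rewards and costs.

### B.5 Proof of Theorem 2

(a) Let $r$ be the indicator of active actions, $c=(1-z)/2$, and $\varepsilon=16C/T$. Then $C_T=-Z/2$.

In $M_0$, Lemma 6(2) shows that a feasible invariant distribution has no active mass. So $J^\star=0$. Always idling is optimal and has constant payoffs, so $M_0\in\mathcal M(1,1)$. In $M_k$, the policy $\pi_k$ is feasible and has average reward $1$. So $J^\star=1$ and $M_k\in\mathcal M(H_\flat,H)$.

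The violation guarantee in $M_0$ and Lemma 6(1) give $\mathbb E_0N\le2C/\varepsilon=T/8$. The expected number of active steps in $M_0$ is therefore at most $T/4$. Moreover,
$$256\varepsilon^2\mathbb E_0N\le2^{13}C^2/T\le HSA/4\le Hm.$$
By Lemma 6(4), the expected number of active steps in some $M_k$ is at most $T/4+T/8$. Hence $\mathbb E_kR_T\ge T/2$.

(b) Let $r=(1+z)/2$, $c=0$, and $\varepsilon=\min\{1/2,Hm/(512R)\}$. By Lemma 6(2) and 6(3), idling is optimal in $M_0\in\mathcal M(1,1)$, with $J^\star=1/2$. Likewise $\pi_k$ is optimal in $M_k\in\mathcal M(H,1)$, with $J^\star=(1+\rho)/2$.

The regret guarantee in $M_0$ gives $\varepsilon\mathbb E_0N\le2R$, so Lemma 6(4) applies. For the resulting $k$,
$$\mathbb E_kR_T=\frac{\rho T-\mathbb E_kZ}2\ge\frac{\varepsilon T}2\Big(\frac25-\frac5{32}\Big)\ge\frac{\varepsilon T}9.$$
Substituting $\varepsilon$ and $m\ge SA/3$ completes the proof. ∎

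## C Omitted Details for Section 4

**Proof of Theorem 5.** We use the instances of Appendix B.4.

(a) Let $r=0$ and $\varepsilon=5\zeta$. Let $c=1$ on idle actions and $c=(1-z)/2$ on active actions. In $M_k$, the policy $\pi_k$ has margin $\rho/2\ge\zeta$, so $M_k\in\mathcal M_\zeta(1,H,H)$. Here $M_0$ serves only as a reference law.

Take $t=\lfloor Hm/(256\varepsilon^2)\rfloor\ge8$. Since $N\le t$, Lemma 6(4) provides an arm $k$. Let $I$ count the idle steps, so that $C_t=(I-Z)/2$ and $t=I+Z+2N$. As $\mathbb E_kZ\le\mathbb E_kN/2$, we have $\mathbb E_k[I+N]\ge2t/5$. Lemma 6(1) now gives
$$\mathbb E_kC_t\ge\frac\varepsilon2\,\mathbb E_k[I+N-2N_k]\ge\frac{\varepsilon t}2\Big(\frac25-\frac5{16}\Big)=\Omega(HSA/\zeta).$$

(b) The instances in the proof of Theorem 2(b) have $c=0$ and $\tau=1/2$. They are therefore $(\zeta,1)$-strictly feasible, and that proof applies unchanged.

(c) Give idle action $0$ the payoffs $(r,c)=(0,\tau-\zeta)$, and idle action $1$ the payoffs $(1,\tau+\zeta)$. Give active actions the payoffs $(1/2,(1-z)/2)$. Take $\varepsilon=\min\{\zeta,Hm/(1024\zeta R)\}$. Idle action $0$ makes every instance $(\zeta,1)$-strictly feasible. At every state-action pair,
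$$r-\frac12=\frac{c-\tau}{2\zeta}+\frac z{4\zeta},\qquad\text{so}\qquad R_T+\frac{C_T}{2\zeta}=T\Big(J^\star-\frac12\Big)-\frac Z{4\zeta}.$$

In $M_0$, this identity and Lemma 6(2) give $J^\star\le1/2$. Choosing an idle action uniformly at random attains this value with zero spans. Thus $M_0\in\mathcal M_\zeta(1,1,1)$. The hypothesis then gives $\varepsilon\mathbb E_0N\le4\zeta R$, so Lemma 6(4) applies.

In $M_k$, a feasible invariant $\mu$ with active mass $y$ satisfies
$$\langle\mu,r\rangle-\frac12\le\min\Big\{\frac{1-y}2,\frac{\rho y}{4\zeta}\Big\}.$$
The right side is largest at $y^*=2\zeta/(2\zeta+\rho)\ge4/5$. Mixing $\pi_k$ with weight $y^*$ and idle action $1$ with weight $1-y^*$ has cost exactly $\tau$ and attains this bound. Hence $M_k\in\mathcal M_\zeta(H_\flat,H,1)$ and $J^\star=\frac12+\frac{\rho y^*}{4\zeta}$. For the arm $k$ of Lemma 6(4),
$$\mathbb E_k\Big[R_T+\frac{C_T}{2\zeta}\Big]\ge\frac{\varepsilon T}{4\zeta}\Big(\frac8{25}-\frac5{32}\Big)\ge\frac{\varepsilon T}{25\zeta}.$$
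Substituting $\varepsilon$ completes the proof. ∎

## D Concentration Inequalities

**Lemma 7 (Bernstein's inequality).** *Let $X_1,\dots,X_N$ be i.i.d. in $[0,1]$, with mean $\mu$ and variance $\sigma^2$. For any $L>0$, with probability at least $1-2e^{-L}$,*
$$\Big|\frac1N\sum_{j=1}^NX_j-\mu\Big|\le\sqrt{\frac{2\sigma^2L}N}+\frac LN.$$

**Lemma 8 (Ville's inequality).** *If $(X_t)_{t\ge0}$ is a nonnegative supermartingale with $X_0=1$, then $\Pr(\sup_tX_t\ge1/\delta)\le\delta$.*
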